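# The complexity of optimal information exchange in chains of development activities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yassine, Maddah and Nehme (2013) model information exchange among overlapped development activities by a dynamic program whose size grows exponentially with the number of activities, and they suggest heuristics for long chains. This article establishes limits on both exact and heuristic methods for their model, with $k$ dependent activities and $n$ periods. The limits hold with linear backlog rework, common setup times, and reviews that fail with a common probability $p$ unless the preceding activity reworks in the same period. First, for $p=1/2$ and variable $k$, the problem is PSPACE-complete, and it is PSPACE-hard to estimate the saving from integration within a factor $n^{1/12}$. Second, unless PSPACE = MA, policies computed by polynomial-size circuits cannot always secure a fraction $n^{-1/12}$ of that saving. Finally, for each fixed $k\ge3$ and with $p$ part of the input, the Strong Exponential Time Hypothesis excludes running time $O(n^{k-1-\varepsilon})$, even for estimating the saving within a constant factor. The dynamic program uses $O(n^{k+1})$ operations.

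**Keywords:** Integrated product development, overlapping, information exchange, dynamic programming, computational complexity

## 1. Introduction

In Integrated Product Development (IPD), an activity starts before its predecessor has finished and must decide when to review the predecessor's partial information. A review takes time and may produce nothing usable, while postponing it allows rework to accumulate. In a chain of activities these decisions interact, because rework by one activity improves the information available to the next.

Yassine, Maddah and Nehme (2013), hereafter YMN, formulate this problem by Dynamic Programming (DP). They obtain a threshold policy for two activities and solve the three-activity case by tabulation. For longer chains they count $\sum_{i<n}i^k$ table entries and propose heuristics as a direction for research.

There are reasons to hope for something much faster than tabulation. Each activity alone has a threshold policy. It directly affects only its successor, the effect is always beneficial, and there is no feedback. In this article we show that, under standard complexity assumptions, these features give no substantial worst-case improvement over the DP.

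The cause is the backlog term of the YMN model. An activity with a setup time and a rising rework rate prefers evenly spaced reworks, so it retains the *phase* of its review cycle. The phase can store a number. Neighboring activities save time when their reworks coincide, so two stored numbers can be compared. A review that may fail supplies a random bit. Small changes to the rework rates make these three effects carry out a computation.

Section 2 reviews related work, and Section 3 states the model. Section 4 presents the simulation on which the results rest. Section 5 treats long chains, and Section 6 treats a fixed number of activities. Section 7 concludes. The theorems are proved in Appendix A.

## 2. Literature review

Ha and Porteus (1995), Krishnan *et al.* (1997), and Loch and Terwiesch (1998) studied the timing of reviews and overlap for two activities. Yassine *et al.* (2008) asked whether available information should be incorporated. YMN added uncertain information quality and a third activity. Yassine *et al.* (2012) formulated and simulated a DP for any number of sequential activities. We know of no published computational lower bound for these models.

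The closest results in operations concern lot sizing, where setups must also be coordinated. Arkin *et al.* (1989) proved NP-completeness for several product structures, while the classical serial system is solvable in polynomial time. Zhao and Zhang (2020) proved NP-hardness for serial systems with intermediate demands. Those models are deterministic, and their stages are coupled by material flow. Here the stages are coupled only by the success probability of a review, and we obtain PSPACE-hardness and a nearly tight exponent.

PSPACE-hardness is known for general sequential decisions under uncertainty (Papadimitriou, 1985; Littman *et al.*, 1998) and for restless bandits (Papadimitriou and Tsitsiklis, 1999). Liberatore (2004) gave conditional lower bounds on policy size for succinctly described Markov decision processes. Giménez and Jonsson (2009) proved NP-hardness of planning when the dependencies form a chain. All these reductions are free to design the transition rules. In our setting the rules are fixed, and the formula must be encoded in nondecreasing rework rates.

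We borrow three ideas. Games against nature are due to Papadimitriou (1985). Passing an assignment along a chain to check clauses appears in Giménez and Jonsson (2009). Splitting variables into blocks to obtain an exponent is standard; see Pătraşcu and Williams (2010). The new ingredient is the realization of such computations by review schedules.

## 3. The integrated $k$-activity process model

An independent source feeds a chain of activities $1,\dots,k$. YMN's two-activity and three-activity models are the cases $k=1$ and $k=2$. Let $r_j$ be the last time activity $j$ performed rework, initially $0$.

At each time $i=1,\dots,n-1$, the manager knows all earlier outcomes and selects the activities that *review* (in YMN's terms, consider) their information. Each review costs $f$. Outcomes are resolved in the order $j=1,\dots,k$:

- If $j\ge2$ and activity $j-1$ reworks at time $i$, a review by $j$ succeeds. The resulting rework of $j$ is called *synchronized*.
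- Otherwise, a review by $j$ fails with probability $p$, independently of everything before it.

After a successful review, activity $j$ reworks at cost $\alpha_i^j(i-r_j)+\beta$, and $r_j$ becomes $i$. At time $n$, each activity pays $\alpha_n^j(n-r_j)+\beta+f$. The rates $\alpha_i^j$ are nonnegative and nondecreasing in $i$.

We call such an instance a *uniform chain*. Its input consists of $f\ge0$, $\beta\ge0$, $p\in(0,1)$, and the $kn$ rates, all rational. It has the linear backlog and impulse information structure of YMN's numerical study, with a constant failure probability. Lower bounds for uniform chains therefore apply to their general model.

Let OPT be the minimum expected total cost. An activity planned in isolation has the two-activity value function

$$R_i^j(r)=\min\Big\{R^j_{i+1}(r),\ f+(1-p)\big[\alpha_i^j(i-r)+\beta+R^j_{i+1}(i)\big]+pR^j_{i+1}(r)\Big\},\tag{1}$$

with $R_n^j(r)=\alpha_n^j(n-r)+\beta+f$. Define

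$$\mathrm{ISO}=\sum_{j=1}^kR_1^j(0),\qquad G=\mathrm{ISO}-\mathrm{OPT}.$$

We call $G$ the *saving from integration*.

In the *isolated policy*, each activity follows its own solution of Equation (1). This policy costs at most ISO in the chain, so $G\ge0$. Indeed, whenever it reviews, the bracketed term in Equation (1) is at most $R_{i+1}^j(r)$. The conditional failure probability in the chain is at most $p$, and backward induction gives the claim.

To *estimate $X$ within a factor $\rho$* means to output a number in $[X,\rho X]$.

## 4. Review schedules as registers

Suppose that $\alpha_i=i$ and $\beta+f=D^2/2$. Consider rework times $0=t_0<t_1<\dots<t_{\nu+1}=n$, with gaps $\Delta_u=t_u-t_{u-1}$. Apart from failed reviews, their cost is

$$\sum_{u=1}^{\nu+1}\Big(t_u\Delta_u+\frac{D^2}{2}\Big)=\frac{n^2}{2}+Dn+\frac12\sum_{u=1}^{\nu+1}(\Delta_u-D)^2.\tag{2}$$

Thus the activity prefers gaps of length $D$ and pays to change its phase. The following game describes what can be done with this memory.

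A player has $k\ge2$ registers with values $v_j\in\{0,\dots,Q-1\}$, all initially $0$. A *program* is a list of $T$ instructions. It specifies the set $V_s^j$ of possible values of register $j$ after step $s$, with $V_0^j=\{0\}$.

A relation $E\subseteq V\times V'$ is *monotone* if it contains $(0,0)$, projects onto both $V$ and $V'$, and contains no pairs $(a,b),(a',b')$ with $a<a'$ and $b>b'$. There are four instructions.

- **move**$(j,E)$, where $E\subseteq V_{s-1}^j\times V_s^j$ is monotone. The player replaces $v_j$ by any $b$ with $(v_j,b)\in E$.
- **toss**$(j)$, where $V_{s-1}^j=\{0,1\}$ and $V_s^j=\{0,1,2\}$. Value $0$ is unchanged. At value $1$, the player may decline, which gives value $2$, or toss, which gives value $1$ with probability $1-p$ and value $2$ otherwise.
- **pay**$(j)$. The player loses one point if $v_j\ne0$.
- **test**$(j,d,A)$, where $j<k$, $|d|<Q$, and $A,\,A+d\subseteq\{1,\dots,Q-1\}$. The player wins two points if $v_j\in A$ and $v_{j+1}=v_j+d$.

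Let $E_s^j$ be the transition relation of register $j$ at step $s$. It is $E$ for a move of that register, $\{(0,0),(1,1),(1,2)\}$ for a toss, and the identity otherwise. Let val be the maximum expected score. Keeping all registers at $0$ scores $0$.

**Theorem 1.** *Given a program and a probability $p$ with $1/p\in\{2,\dots,Q\}$, one can construct a uniform chain with $k$ activities, failure probability $p$, and horizon*

$$n=O\big(k^4T^7pQ^2\log(kTQ)\big),$$

*together with numbers $B$ and $J\ge50kT^2$, such that*

$$|\mathrm{OPT}-(B-J\cdot\mathrm{val})|\le\frac{J}{2T},\qquad|\mathrm{ISO}-B|\le\frac{J}{2T}.\tag{3}$$

*The rates satisfy $|\alpha_i^j-i|\le n/(T+1)$. All data are ratios of $O(\log n)$-bit integers, and the construction takes $O(kn)$ arithmetic operations on such numbers.*

**Proof.** See Appendix A.

The saving $G/J$ is therefore within $1/T$ of the value of the game. Two features will matter in Section 6. Each register uses only one activity, and for $p=1/Q$ the horizon is nearly linear in the number of register values.

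## 5. The model with many activities

**Theorem 2.** *For uniform chains with $p=1/2$, deciding whether OPT is at most a given rational number is PSPACE-complete. Moreover, it is PSPACE-hard*

*(i) to estimate OPT within a factor $1+n^{-2}$;*

*(ii) to estimate $G$ within a factor $n^{1/12}$.*

*For every fixed $\eta>0$, these statements hold for instances with $O(\log n)$-bit data and $|\alpha_i^j-i|\le\eta n$.*

**Proof.** See Appendix A.

After all costs are divided by $n$, these rates lie within $\eta$ of $i/n$, the rates in YMN's base case. Part (i) excludes a fully polynomial approximation scheme unless P = PSPACE. Part (ii) shows that even a rough estimate of what integration is worth is intractable.

One could still hope to find a good policy by a long offline search and store it compactly. Say that a policy has *size* $S$ if a Boolean circuit of size $S$ computes its decisions from the time, the history, and random bits. Every decision rule that a polynomial-time algorithm can evaluate from a polynomial-length description has polynomial size.

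The next theorem uses the class MA of problems with short certificates that can be verified in randomized polynomial time (Babai and Moran, 1988). The equality PSPACE = MA would collapse the polynomial hierarchy.

**Theorem 3.** *Suppose that every uniform chain with $p=1/2$ has a policy, of size bounded by a fixed polynomial in the input length, with expected cost at most*

$$\mathrm{ISO}-n^{-1/12}(\mathrm{ISO}-\mathrm{OPT}).\tag{4}$$

*Then PSPACE = MA.*

**Proof.** See Appendix A.

The theorem also holds with ISO replaced by the actual cost of the isolated policy, since this can only lower Expression (4). Thus, unless PSPACE = MA, no family of polynomial-size threshold tables, index rules, or learned policies can guarantee a fixed positive share of the available improvement over isolation. The time spent finding the policy is irrelevant.

## 6. The model with a fixed number of activities

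For fixed $k$, the DP uses $O(n^{k+1})$ arithmetic operations. The Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001) states that, for every $\eta>0$, there is a clause width for which satisfiability with $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$.

**Theorem 4.** *Assume SETH, and fix $k\ge3$, $\varepsilon>0$, and $\rho\ge1$. For uniform chains with $k$ activities and $O(\log n)$-bit data, including $p$, no algorithm with running time $O(n^{k-1-\varepsilon})$ estimates OPT within a factor $1+n^{-2}$ or estimates $G$ within a factor $\rho$.*

**Proof.** See Appendix A.

For example, with twelve dependent activities the DP has exponent 13, and under SETH no algorithm has an exponent below 11. Any further structural result on optimal policies can thus lower the exponent by at most two, however long the chain.

## 7. Summary and conclusions

The YMN model remains computationally hard in a simple special case. Under the stated complexity assumptions, the exponent of their DP is optimal up to an additive two, and compact heuristics cannot guarantee a fixed share of the saving from integration.

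These are worst-case results. The instances have long horizons and a large ratio $\beta/f$, and $G$ is a small part of their total cost. The theorems therefore do not exclude a fixed relative error in *total* cost, or good performance on typical projects. Theorem 4 uses a failure probability that decreases with the horizon. The exact exponent between $k-1$ and $k+1$ remains open, as does the complexity when all activities have identical rates.

## Appendix A: Proofs

### A.1. The construction for Theorem 1

**Parameters.** Set

$$\sigma=20000k^2T^3L\lceil pQ\rceil,\qquad w=6\sigma Q,\qquad D=1000k^2T^3w,\qquad n=(T+1)D,$$

where $L$ is the least positive integer with $2^L\ge3k^2Tn^2$. Since $n$ is $L$ times a quantity polynomially bounded in $k,T,Q$, we have $L=O(\log(kTQ))$. This gives the stated horizon. Set

$$f=100kT^2w,\qquad\beta=\frac{D^2}{2}-f,\qquad g=\frac{fp}{1-p},\qquad J=\frac{g}{2(1+p)},\qquad P=4kTpf.$$

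Substitution, using $1/Q\le p\le1/2$, gives

$$\begin{gathered}\sigma\ge4(k+1)L,\qquad D\ge10(T+1)^2w,\qquad pw\ge1,\\ 50kT^2pw\le J\le g,\qquad 2kTg\le P\le\min\{\sigma^2/8-1,\ D/5\}.\end{gathered}\tag{A1}$$

**Slots.** Define the *windows* $W_s=\{sD,\dots,sD+w\}$ for $0\le s\le T$. For $s\ge1$ and $v\in V_s^j$, the *slot* of value $v$ for activity $j$ consists of $L$ consecutive periods starting at

$$z_s^j(v)=sD+2\sigma(v+Q)+jL.$$

There are two exceptions.

- If step $s$ is toss$(j)$, the slot of value $1$ for activity $j$ consists of its first period only.
- If step $s$ is test$(j,d,A)$, then $z_s^{j+1}(v)=sD+2\sigma(v-d+Q)+j'L$, where $j'=j$ if $v-d\in A$ and $j'=j+1$ otherwise.

At step $0$, the only slot is $\{0\}$, and $z_0^j(0)=0$.

For $s\ge1$, all slots lie in $W_s\setminus\{sD\}$. The slot starts of one activity increase with the value and are at least $\sigma$ apart. Comparing offsets from $sD$ modulo $2\sigma$ shows that slots of different activities are disjoint, with one exception. At test$(j,d,A)$, the slot of $v\in A$ for activity $j$ equals the slot of $v+d$ for activity $j+1$, when both exist. In particular, slots of value $0$ are not shared.

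**Provisional rates.** Fix an activity and omit its index. For a step $s\ge1$, write $y=z_{s-1}$ and $z=z_s$. Call $a$ a *predecessor* of $b$ if $(a,b)\in E_s$. For $sD\le u<sD+w$, define $\pi(u)$ as follows.

- Before the first slot start, $\pi(u)=(s-1)D$.
- If $b<b'$ are consecutive in $V_s$ and $z(b)\le u<z(b')$, then $\pi(u)=(y(a)+y(a'))/2$. Here $a$ is the largest predecessor of $b$, and $a'$ is the smallest predecessor of $b'$.
- From the last slot start onward, $\pi(u)=(s-1)D+w$.

Since $E_s$ is monotone, $\pi$ is nondecreasing, and every $(a,b)\in E_s$ satisfies

$$\pi(u)\le y(a)\ \text{ for }u<z(b),\qquad\pi(u)\ge y(a)\ \text{ for }u\ge z(b).\tag{A2}$$

We choose rates so that, up to rounding, an activity whose last rework was at $\pi(u)$ is indifferent between reworking at $u$ and at $u+1$. Start from $U_T(r)=n(n-r)$ on $W_T$. For $s=T,\dots,1$, set $\bar\alpha_{sD}=sD$ and $\bar\alpha_{u+1}=\bar\alpha_u+\delta_u$, where $\delta_u$ is

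$$\frac{U_s(u)-U_s(u+1)-\bar\alpha_u}{u+1-\pi(u)}\tag{A3}$$

rounded down to a multiple of $1/(2Dw)$. Then, for $r\in W_{s-1}$ and $t\in W_s$, put

$$\ell_t(r)=\bar\alpha_t(t-r)+U_s(t),\qquad U_{s-1}(r)=\min_{t\in W_s}\ell_t(r),\qquad c(r,t)=\ell_t(r)-U_{s-1}(r)\ge0.$$

We claim that $1/2\le\delta_u\le2$, and hence $\bar\alpha_t\in[sD,sD+2w]$ on $W_s$. Use induction, downward in $s$ and upward in $u$. The function $U_s$ is a minimum of lines whose negated slopes lie in $[(s+1)D,(s+1)D+2w]$. So the numerator in (A3) lies in $[D-2w,D+2w]$. The denominator lies in $[D-w,D+w]$. Their ratio is in $[1/2,2]$, and rounding preserves this.

Expanding the definition of $\ell$ and using (A3) now gives

$$\ell_{u+1}(r)-\ell_u(r)=\delta_u(\pi(u)-r)+\theta_u,\qquad|\theta_u|\le\frac{D+w}{2Dw}\le\frac1w.\tag{A4}$$

**Final rates.** For $t\in W_s$ with $1\le s\le T$, set

$$\alpha_t=\bar\alpha_t+\begin{cases}1/2&\text{if }t\text{ is in no slot of this activity},\\ J/D&\text{if step }s\text{ is a pay for this activity and }t\text{ is in its slot of a nonzero value},\\ 0&\text{otherwise}.\end{cases}$$

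Set $\alpha_n=n$. Every remaining period receives the rate of the next multiple of $D$.

The surcharges lie in $[0,1/2]$ and $\delta_u\ge1/2$, so the rates are nondecreasing within windows. They are nondecreasing between windows because $2w+1/2\le D$. Also $|\alpha_t-t|\le D=n/(T+1)$.

All values of $\bar\alpha$ and $U$ are multiples of $1/(2Dw)$ and are polynomially bounded in $n$. Each $U_{s-1}$ is the lower envelope of $w+1$ lines sorted by slope, so it can be tabulated in $O(w)$ operations. This proves the claims about the size and running time of the construction.

### A.2. The cost of one activity

The *delay* of a period in a slot is its distance from the start of that slot.

**Lemma A1.** *Let $r$ lie in the step-$(s-1)$ slot of $a$ with delay $e$, and let $t$ lie in the step-$s$ slot of $b$ with delay $e'$. If $(a,b)\in E_s$, then $c(r,t)\le1+2w(e+e')$. Otherwise, $c(r,t)\ge P$.*

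**Proof.** Summing (A4) between $t$ and a minimizer gives

$$c(r,t)\le1+\sum_{u<t}\delta_u(\pi(u)-r)^++\sum_{u\ge t}\delta_u(r-\pi(u))^+.$$

Suppose $(a,b)\in E_s$. By (A2), the first sum has at most $e'$ nonzero terms, each at most $2w$. The second has at most $w$ terms, each at most $2e$. This proves the first claim.

Now suppose $(a,b)\notin E_s$, and choose $b^*$ with $(a,b^*)\in E_s$.

*Case 1: $b^*>b$.* Let $b'$ follow $b$ in $V_s$. The largest predecessor of $b$ is less than $a$, and the smallest predecessor of $b'$ is at most $a$. Hence $\pi(u)\le r-\sigma/2$ for $t\le u<z(b')$. By (A4),

$$c(r,t)\ge\ell_t(r)-\ell_{z(b')}(r)\ge(\sigma-L)\sigma/4-1\ge P.$$

*Case 2: $b^*<b$.* Let $b'$ precede $b$ in $V_s$. The largest predecessor of $b'$ is at least $a$, and the smallest predecessor of $b$ exceeds $a$. Hence $\pi(u)\ge y(a)+\sigma/2\ge r+\sigma/4$ for $u\ge z(b')$. By (A4),

$$c(r,t)\ge\ell_t(r)-\ell_{z(b')}(r)\ge\sigma^2/8-1\ge P.\qquad\blacksquare$$

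For a schedule of rework times $0=t_0<\dots<t_{\nu+1}=n$, define

$$C=\sum_{u=1}^{\nu+1}\Big(\alpha_{t_u}\Delta_u+\frac{D^2}2\Big),\qquad C^*=U_0(0)+(T+1)\frac{D^2}2.$$

Thus $C$ is the activity's cost apart from failed reviews. The schedule is *regular* if $\nu=T$, each $t_s$ lies in a step-$s$ slot, and the successive slot values are related by $E_s$.

**Lemma A2.** *An irregular schedule has $C\ge C^*+P$. A regular schedule whose values lose $h$ points at pay instructions has*

$$hJ(1-w/D)\le C-C^*\le hJ(1+w/D)+\sum_{s=1}^T\big[1+2w(e_{s-1}+e_s)\big],$$

*where $e_s$ is the delay of $t_s$. In particular, every schedule has $C\ge C^*$.*

**Proof.** *Case 1: there is exactly one rework in each of $W_1,\dots,W_T$ and no other before $n$.* Telescoping gives

$$C-C^*=\sum_{s=1}^Tc(t_{s-1},t_s)+\sum_{s=1}^T(\alpha_{t_s}-\bar\alpha_{t_s})\Delta_s,\qquad|\Delta_s-D|\le w.$$

All terms are nonnegative. A rework outside the slots contributes at least $(D-w)/2\ge P$. The remaining assertions follow from Lemma A1.

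*Case 2: all reworks before $n$ lie in $W_1,\dots,W_T$, but some window has none or several.* Some gap is then at most $w$ or at least $2D-w$. Applying Equation (2) to the times $t_s=sD$ with the provisional rates shows that $C^*\le n^2/2+Dn$. Since $\alpha_t\ge t-w$ in the windows and at $n$, Equation (2) also gives

$$C\ge C^*+(D-w)^2/2-wn\ge C^*+0.3D^2\ge C^*+P.$$

*Case 3: some rework before $n$ lies outside $W_1,\dots,W_T$.* Move the last such rework to the next multiple of $D$. Its rate is unchanged and is at most the rate of the following rework, so $C$ does not increase. If the destination is already a rework time, including $n$, merge the two and save $D^2/2\ge P$. Repeat until Case 1 or Case 2 applies. Either a merger has saved at least $P$, or the final schedule contains a time $sD$ with $1\le s\le T$ and is irregular. In both cases the original schedule has $C\ge C^*+P$. ∎

### A.3. Proof of Theorem 1

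Generate the outcomes from independent coins $\xi_i^j\in\{0,1\}$ with $\Pr(\xi_i^j=0)=p$. A review by $j$ at time $i$ succeeds exactly when $\xi_i^j=1$ or activity $j-1$ reworks at $i$. The source never counts as reworking.

A review made when the predecessor does not rework fails with conditional probability $p$ and produces an unsynchronized rework otherwise. No other review fails. Let $X$ be the number of unsynchronized reworks before $n$. The expected cost of failed reviews is then $g\,\mathbb E X$, so every policy has expected cost $\mathbb E Y$, where

$$Y=\sum_jC_j+gX.$$

Set $B=\sum_jC_j^*+gkT$. Call a run *regular* if all $k$ schedules are regular.

**Lower bound on OPT.** Fix a policy. We derive a randomized strategy for the game by simulating the chain one window at a time.

While the schedules satisfy the conditions for regularity through the current window, the player's moves copy the slot values. At toss$(j)$ with $v_j=1$, let $\tau$ be the one-period slot. The player tosses exactly when activity $j$ reviews at $\tau$, and $\xi_\tau^j$ serves as the game's coin. Once regularity fails, the player continues with arbitrary legal choices.

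The decision to toss precedes $\xi_\tau^j$, and all other coins are private randomization. This is therefore a legal strategy, and its score $S$ satisfies $\mathbb ES\le\mathrm{val}$. On a regular run, activity $j-1$ does not rework at $\tau$. So activity $j$ reworks at $\tau$ exactly when it reviews and $\xi_\tau^j=1$. Hence the register values agree with the slot values throughout a regular run.

Suppose step $s$ is test$(j,d,A)$. Call a period $i\in W_s$ *matched* if, for some $v\in A$:

- $i$ is in the slot shared by the values $v$ and $v+d$;
- activities $j$ and $j+1$ both review at $i$; and
- their last reworks before $i$ were in their step-$(s-1)$ slots of $v$ and $v+d$, respectively.

At a matched period put

$$M_i=\frac{p\,\mathbf 1[\xi_i^j=1]-\mathbf 1[\xi_i^j=0,\ \xi_i^{j+1}=1]}{1+p},$$

and put $M_i=0$ at all other periods. Whether $i$ is matched is determined before its coins are drawn, so $M=\sum_iM_i$ has mean zero. If $M_i\ne0$, then activity $j+1$ reworks at $i$, and no later period of that window is matched. Each window thus has at most one nonzero term, and $|M|\le T$.

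On a regular run, the number of synchronized reworks in $W_s$ is at most

$$\frac{\mathbf 1[\text{step }s\text{ is a test that is won}]}{1+p}+\sum_{i\in W_s}M_i.\tag{A5}$$

To verify this, note that without a won test there is neither a synchronized rework nor a matched period. With a won test, (A5) is nonnegative, and only activity $j+1$ can be synchronized. If this happens at time $i$, then $i$ is matched. Also $\xi_i^j=1$, because activity $j-1$ does not rework at $i$. In that case (A5) equals $1$.

Now sum (A5) over $s$ and apply Lemma A2. Since $g/(1+p)=2J$ and $Tw/D\le1/(5T)$, every regular run satisfies

$$Y\ge B-JS-gM-\frac{J}{5T}.\tag{A6}$$

On an irregular run, Lemma A2 and (A1) give $Y\ge\sum_jC_j^*+P\ge B+2gT$. Since $S\ge-T$, $M\ge-T$ and $J\le g$, inequality (A6) holds there too. Taking expectations gives

$$\mathrm{OPT}\ge B-J\cdot\mathrm{val}-J/(5T).$$

**Upper bound on OPT.** Given a deterministic strategy with score $S$, define a policy as follows. In each window, every activity reviews from the start of the slot prescribed by the strategy until it reworks. To toss, it reviews in the one-period slot and, on failure, proceeds to the slot of value $2$. If some activity exhausts an $L$-period slot without reworking, the policy *aborts* and makes no further reviews.

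Under this policy, $C_j\le2n^2$ and $gX\le P\le n^2$, so $Y\le3kn^2$. An abort has probability at most $kT2^{-L}$. By the choice of $L$, aborted runs contribute at most $1$ to $\mathbb EY$.

To bound the other runs, append to every $L$-period slot an unlimited supply of fictitious periods with independent coins. This idealized process never aborts, plays the game with the correct distribution, and agrees with the real process on runs without an abort. Each of its delays has mean at most $p/(1-p)\le2p$.

At a won test, the two activities start reviewing together. They synchronize exactly when the upstream coin is $1$ in the first period in which either coin is $1$. This has probability $(1-p)/(1-p^2)=1/(1+p)$. Each won test therefore reduces the expectation of $gX$ from its baseline $gkT$ by $2J$.

The upper bound on $Y$ supplied by Lemma A2 is a nonnegative function of the idealized process. Taking its expectation and adding the contribution of aborts gives

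$$\mathbb EY\le B-J\,\mathbb ES+\frac{TJw}{D}+kT(1+8pw)+1\le B-J\,\mathbb ES+\frac{2J}{5T}.\tag{A7}$$

The last step uses $kT(1+8pw)+1\le10kTpw\le J/(5T)$. An optimal strategy now gives the required bound on OPT.

**Bounds on ISO.** In isolation, every rework is unsynchronized. By Lemma A2 and $P\ge gT$, every schedule with $\nu$ reworks before $n$ has $C_j+g\nu\ge C_j^*+gT$. Hence $\mathrm{ISO}\ge B$.

Conversely, apply (A7) to the strategy that keeps every register at $0$. No two activities then review in the same period. Each activity therefore follows a randomized policy for its isolated problem, with the other activities' coins as its randomization. Thus $\mathrm{ISO}\le B+2J/(5T)$. This proves (3). ∎

### A.4. Programs for satisfiability

Let $\varphi$ be a formula in conjunctive normal form with $m\ge1$ clauses. Its variables form $k-1$ blocks of $\lambda$ bits, assigned in the order $x_{k-1},\dots,x_1$. Each block is either *existential*, chosen with knowledge of the earlier blocks, or *random*, drawn uniformly and independently. Let $\omega$ be the maximum probability of satisfying $\varphi$.

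**Lemma A3.** *Suppose that all blocks are existential, or that $\lambda=1$ and $p=1/2$. There is a program with $k$ registers, $Q=2^{\lambda+1}+1$, and $km\le T=O(km)$ such that $\mathrm{val}=1$ if $\omega=1$, and $\mathrm{val}=0$ if $\omega\le1/2$. It can be written in time $Q\cdot\mathrm{poly}(k,\lambda,m)$.*

**Proof.** Let $q=2^\lambda$. A register with value $0$ is *off*. A register with value $1+hq+x$ is *on*, with *tag* $h\in\{0,1\}$ and *word* $x\in\{0,\dots,q-1\}$. We use three routines, all of which leave an off register off.

- *Choose a word:* move $(h,x)$ to $(h,0)$, and then to any $(h,x')$.
- *Choose a tag and word:* move $(h,x)$ to $(0,0)$, and then to any $(h',x')$.
- *Check* registers $j$ and $j+1$ against a set $\Gamma$ of pairs of nonzero values with equal words: execute pay$(j)$, pay$(j+1)$, and test$(j,d,\{v:(v,v+d)\in\Gamma\})$ for $d=-q,0,q$.

The moves in these routines are monotone. A check scores $0$ if both registers are off or their pair of values lies in $\Gamma$. It scores $-1$ if exactly one is on, and $-2$ otherwise.

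The program has three parts.

*Entry.* Move each register from $0$ to either $0$ or $1$. Then execute pay$(1)$ and test$(1,0,\{1\})$. This part scores at most $1$, and exactly $1$ if all registers are on.

*Loading.* For $j=k-1,\dots,1$, load $x_j$ into register $j+1$. If $x_j$ is existential, choose a word there. If it is random, execute toss$(j+1)$, then pay$(j+1)$ twice, then test$(j,0,\{1\})$ twice. Register $j$ still has value $0$ or $1$ at this point, so a random block has conditional expected score at most $0$. When both registers are on, tossing has expected score $0$ and declining scores $-2$.

*Verification.* For each clause, make a forward and a backward sweep. The forward sweep does the following for $j=1,\dots,k-1$.

1. Choose a word in register $j$, and check that registers $j$ and $j+1$ have equal words.
2. Choose a tag and word in register $j+1$. Check that the two registers hold $(h,x)$ and $(h',x)$, where $h'=1$ exactly when $h=1$ or the assignment $x$ to block $j$ satisfies the clause. For $j=k-1$, also require $h'=1$.

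The backward sweep, for $j=k-1,\dots,1$, chooses a word in register $j+1$ and checks that it equals the word in register $j$.

Suppose all registers are on and no check fails. Register 1 always has tag $0$. After stage $j$ of a forward sweep, register $j$ holds $x_j$, and the tag of register $j+1$ records whether one of $x_1,\dots,x_j$ satisfies the clause. The backward sweep returns each $x_j$ to register $j+1$. Hence all checks can be passed if and only if the loaded assignment satisfies $\varphi$.

It suffices to consider deterministic strategies, for which the set of on registers is fixed at entry. If none is on, the score is $0$. If some but not all are on, some check scores $-1$, so the expected score is at most $0$. If all are on, the probability of never declining and passing every check is at most $\omega$. The expected score is then at most $1-2(1-\omega)$, and it can equal $1$ when $\omega=1$. ∎

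### A.5. Proofs of Theorems 2, 3 and 4

We use the following known result. For formulas whose individual variables are existential or random, distinguishing $\omega=1$ from $\omega\le1/2$ is PSPACE-hard. It follows from Shamir's (1992) public-coin proof system with perfect completeness, by encoding the verifier's final test with existential variables; see also Condon *et al.* (1997).

Lemma A3 and Theorem 1 turn a formula into a uniform chain. For $T\ge8$, inequalities (3) give

$$\begin{aligned}\omega=1&\ \Longrightarrow\ \mathrm{OPT}\le B-7J/8\ \text{ and }\ G\ge7J/8,\\ \omega\le1/2&\ \Longrightarrow\ \mathrm{OPT}\ge B-J/(2T)\ \text{ and }\ G\le J/T.\end{aligned}\tag{A8}$$

Never reviewing before $n$ costs at most $2kn^2$. An estimate of OPT within a factor $1+n^{-2}$ therefore errs by at most $2k\le J/8$, and it distinguishes the two cases. So does an estimate of $G$ within a factor $T/8$. By repeating clauses, we may assume that $T$ exceeds any given constant.

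**Proof of Theorem 2.** Use one variable per block, so that $Q=5$, and take $p=1/2$. Since $k\le T$, we have $n=O(T^{11}\log T)$, and the reduction runs in polynomial time. For large $T$ we have $n^{1/12}\le T/8$ and $1/(T+1)\le\eta$. All the hardness claims follow from (A8).

For membership in PSPACE, evaluate the DP recursion depth first. Its depth is $n$, and each level enumerates subsets of the $k$ activities as decisions and outcomes. Every value has polynomial bit length, since a common denominator is the product of the cost denominators times $2^{kn}$. ∎

**Proof of Theorem 3.** Use the same instances, with $n^{-1/12}\ge8/T$. If $\omega=1$, the assumed policy has expected cost at most

$$B+\frac{J}{2T}-\frac8T\cdot\frac{7J}{8}\le B-\frac{6J}{T}.$$

If $\omega\le1/2$, every policy has expected cost at least $B-J/(2T)$.

Take the policy's circuit as a certificate. The verifier simulates it and accepts if the sample mean cost is below $B-3J/T$. Each run costs between $0$ and $kn^3$, and $J/T\ge1$. By Hoeffding's inequality, polynomially many runs give error probability at most $1/3$. Thus PSPACE ⊆ MA, and the reverse inclusion is standard. ∎

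**Proof of Theorem 4.** We may assume $\varepsilon\le1$. Take a formula of any fixed clause width with $N$ variables, and hence polynomially many distinct clauses. Split its variables into $k-1$ existential blocks of $\lambda=\lceil N/(k-1)\rceil$ bits, adding unused variables if necessary. Then $\omega=1$ if the formula is satisfiable, and $\omega=0$ otherwise.

Choose $p=1/Q$ and ensure that $T\ge8\rho$. By Theorem 1, both the horizon and the construction time are at most $2^{N/(k-1)}\,\mathrm{poly}(N)$. By (A8), either estimate decides satisfiability. Since $k-1-\varepsilon\ge1$, an algorithm with running time $O(n^{k-1-\varepsilon})$ would do so in total time

$$2^{(1-\varepsilon/(k-1))N}\,\mathrm{poly}(N).$$

The saving in the exponent does not depend on the clause width, which contradicts SETH. ∎
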